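# OPTIMAL SCANS FOR MARKOV-CHAIN MODELS OF TWO-DIMENSIONAL PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A picture may be modeled by scanning it and treating the output as a Markov chain of order $r$. The scan with the least loss, measured by Kullback–Leibler divergence per point, is sought among all orderings of the array.

For a stationary field that has a trivial tail and is not a stack of independent lines, every scan loses at least order $1/r$. For stationary positive finite-range Markov fields with dependence along both axes, the Hilbert curve loses order $r^{-1/2}$, while strips lose order $1/r$. No one-pass machine with the same number of states improves on strips by more than a constant factor, even with hidden states and a data-dependent scan.

The main result gives the constant. Suppose such a Markov field has four or eight neighbors, is symmetric under a half-turn, and satisfies a summable mixing condition. Then every scan loses at least $(\kappa-o(1))/r$, where $\kappa$ is the least mutual information per unit length across a straight cut. Straight strips come arbitrarily close to this bound if the chain may hold a bounded number of extra points. For the plus state of the Ising model at any noncritical temperature, diagonal strips are optimal in this sense. For reflection-symmetric Pickard fields that meet the same conditions, no extra points are needed and $\kappa$ is explicit.

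## Section I

## INTRODUCTION

### 1.1 SCANNING A PATTERN

A classifier for pictures needs the log-probability of an array of $N$ values, and a general distribution has too many parameters. Abend [1, Section 2.3; see also 2] reduced their number to about $2^rN$ for binary pictures. He read the array along a curve and fitted a Markov chain of order $r$ to the output. Reasoning that the curve should stay near each point for as long as possible, he chose the Hilbert curve.

Whether this or any other scan is best was not determined. The question recurs whenever a one-dimensional model with bounded context is applied to an array. We treat it as an optimization over all $N!$ orderings.

### 1.2 THE LOSS OF A SCAN

Let $(x_u)_{u\in\mathbb Z^2}$ be a stationary field with values in a finite set $\Omega$ and with law $\mu$. The picture is $\Lambda=\{1,\dots,n\}^2$, and $N=n^2$. Distances $|\cdot|$ are in the maximum norm. We write $H(A\mid B)$ and $I(A;B\mid E)$ for the entropy and information, in nats, of the values on the sets named. Positive constants $c,C$ depend only on the field unless otherwise indicated.

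A *scan* is a bijection $T:\Lambda\to\{1,\dots,N\}$. We often identify a point with its number. A *schedule* is a sequence of sets $W_k\subset\{1,\dots,k-1\}$ with

$$W_{k+1}\subset W_k\cup\{k\}.$$

Thus $W_k$ is held in memory when point $k$ is read, and a dropped point cannot be recovered. The *loss* is

$$\mathcal L=\sum_{k=1}^N H(k\mid W_k)-H(\Lambda). \tag{1}$$

It is the least divergence $\mathrm{KL}(\mu_\Lambda\Vert Q)$ over models $Q=\prod_kQ_k(x_k\mid x_{W_k})$, that is, the least expected error in the log-likelihood.

In an *$(r,b)$-chain*, $W_k$ consists of the $r$ preceding points and at most $b$ others. Abend's model has $b=0$, and its loss is denoted by $\mathcal L_r$. Let

$$D(r,b)=\lim_{n\to\infty}\ \min\ \mathcal L/N ,$$

where the minimum is over all scans and all $(r,b)$-chains. The limit exists by subadditivity, since scans of smaller squares can be concatenated.

For a partition of $\Lambda$ into parts $A_j$, let

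$$J=\sum_jH(A_j)-H(\Lambda). \tag{2}$$

This is the divergence of $\mu_\Lambda$ from the product of its marginals on the parts. Suppose the parts are consecutive segments of the scan, and $Y_j$ is the memory at the start of $A_j$. Each later $W_k$ within that segment lies in $Y_j$ together with the earlier points of $A_j$. Hence

$$\mathcal L\ \ge\ \sum_jH(A_j\mid Y_j)-H(\Lambda)=\sum_jI(A_j;A_{<j}\mid Y_j). \tag{3}$$

### 1.3 EARLIER SOLUTIONS

With unlimited memory, the logarithmic loss does not depend on the scan. Other losses in that setting are studied in [15, 8]. Lempel and Ziv [12] showed that the Hilbert scan attains the finite-state compressibility of a picture as the memory grows. That limit does not distinguish among rates of convergence.

Most comparisons of scans use geometric substitutes for the loss. The Hilbert curve has the best possible exponent of locality [11, 21]. Mitchison and Durbin [16] studied sums of powers of $|T(u)-T(u')|$ over neighbors and found that the power $1/2$ is critical. Scardicchio [19] applies that criterion to matrix-product models. The exponent $1/2$ below has the same geometric origin.

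Particular scans have been compared for predictive coding [14] and for autoregressive models of the Ising field [10]. Strips are used in cutset coding [18], and it is well known that the information across a cut of a Markov field is at most proportional to its length [20]. We know of no earlier determination of the least loss over all scans.

### 1.4 SCOPE OF THIS WORK

Section II gives lower bounds for every scan without a Markov assumption. It requires a trivial tail and excludes stacks of independent lines.

Section III treats positive Markov fields with dependence along both axes. It establishes the following orders of loss per point.

| Model | Best scan | Hilbert scan |
|---|---|---|
| Chain of order $r$ | $1/r$ | $r^{-1/2}$ |
| Any one-pass machine with $M$ states | $1/\log M$ | $1/\log M$ |

Section IV contains the main result, Theorem 4. It adds assumptions of symmetry, mixing and neighborhood shape, and identifies the constant in $D(r,b)\approx\kappa/r$. The lower bound holds for every fixed $b$. The matching upper bound is approached as $b$ increases.

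Section V treats Ising and Pickard fields. For $b=0$ we obtain the exact constant for the Pickard fields of Section 5.2, and to a factor $1+O(\beta^2)$ for the Ising model with weak coupling $\beta$. We do not determine it for all fields.

## Section II

## STATIONARY FIELDS

### 2.1 THE COST OF CUTTING A PICTURE

Call the field a *stack of independent lines* if, for some direction, its restrictions to the lattice lines in that direction are mutually independent. Such a field is a one-dimensional problem.

The field has a *trivial tail* if $\bigcap_\ell\sigma(x_u:|u|>\ell)$ is trivial. By martingale convergence, the information between a fixed finite set and everything farther than $\ell$ from it then tends to zero.

**Lemma 1.** *Suppose the field has a trivial tail and is not a stack of independent lines. Every partition of $\Lambda$ into parts of at most $R$ points has*

$$J\ge cN/\sqrt R-Cn. \tag{1}$$

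*Proof.* Call a finite set *indecomposable* if it cannot be split into two nonempty parts with independent values. Every finite set splits into mutually independent indecomposable sets. If all indecomposable sets lay on lines of one direction, the field would be a stack of independent lines. Hence there are linearly independent vectors $z_1,z_2$ and indecomposable sets $S^1\supset\{0,z_1\}$ and $S^2\supset\{0,z_2\}$.

Suppose a part $A$ meets $n_i$ of the progressions $y+\mathbb Zz_i$. Then $|A|\le n_1n_2$, so

$$n_1+n_2\ge 2|A|/\sqrt R.$$

Each such progression contains a $y\in A$ with $y+z_i\notin A$. Therefore, for $S=S^1$ or $S=S^2$, at least $N/\sqrt R-Cn$ translates of $S$ lie in $\Lambda$ and meet more than one part.

Let $c_0>0$ be the least information between two complementary nonempty subsets of $S$. Choose $\ell$ so that $S$ has information at most $c_0/(2|S|)$ about everything farther away than $\ell$. Select a fixed fraction of the split translates, $S_1,\dots,S_t$, at mutual distances exceeding $\ell$. Let $E$ be their union.

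Restriction to $E$ can only decrease $J$. The chain rule gives

$$H(A_j\cap E)\ge\sum_{i:\,A_j\cap S_i\ne\emptyset}\Big[H(A_j\cap S_i)-\frac{c_0}{2|S|}\Big],\qquad H(E)\le\sum_iH(S_i).$$

Each $S_i$ meets at most $|S|$ parts and satisfies $\sum_jH(A_j\cap S_i)-H(S_i)\ge c_0$. Thus $J\ge tc_0/2$. ∎

### 2.2 BOUNDS FOR EVERY SCAN

**Theorem 1.** *Under the assumptions of Lemma 1, the following hold for every scan.*

*(a) If $r\ge1$ and $|W_k|\le r$ for all $k$, then $\mathcal L\ge cN/r-Cn$.*

*(b) For every $R\ge 1$, $\ \sum_{r=0}^{R-1}\mathcal L_r\ge cN\sqrt R-CnR$.*

*Proof.* Cut the scan into segments of length $R$. Equation (3) of Section I gives

$$\mathcal L\ge J-(N/R)\,r\log|\Omega|.$$

Apply Lemma 1 with $R$ a large multiple of $r^2$ to obtain (a).

For (b), choose the offset of the segments uniformly at random. The position of each point in its segment is then uniform. By the chain rule, the mean of $J$ is $R^{-1}\sum_{r<R}\mathcal L_r$. ∎

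By (b), scans chosen independently of $r$ cannot have a limiting loss per point of $o(r^{-1/2})$.

## Section III

## MARKOV FIELDS

### 3.1 LOST BONDS

Let $Z$ be a finite symmetric set of nonzero integer vectors containing $(1,0)$ and $(0,1)$. Two points are joined by a *bond* if their difference is in $Z$. From now on we assume:

**(M)** Every finite configuration has positive probability. Every finite set is conditionally independent of the rest of the field, given the outside points bonded to it. For each $z\in Z$, the values $x_0$ and $x_z$ are conditionally dependent given all the others.

The *stretch* of a bond $\{u,u'\}$ is $|T(u)-T(u')|$. A bond is *lost* if its earlier end is not in memory when its later end is read.

**Lemma 2.** *A scan and schedule with $t$ lost bonds satisfy*

$$ct-Cn\le\mathcal L\le Ct+Cn. \tag{1}$$

*Proof.* Consider a law that is a product of positive factors, the $k$th depending only on $W_k\cup\{k\}$. Factors numbered $k$ or higher involve earlier points only through $W_k$. So the conditional law of $x_k$ given the past depends only on $x_{W_k}$. This remains true after the values on any set are fixed.

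By the Hammersley–Clifford theorem, $\log\mu_\Lambda$ is, up to a constant and an error $O(n)$, a sum of bounded terms over sets of mutually bonded points. Delete the terms containing a lost bond, and normalize. The result is an admissible model $Q$ with $|\log(\mu_\Lambda/Q)|\le Ct+Cn$. This proves the upper bound.

For the lower bound, select at least $ct-Cn$ lost bonds, none touching or bonded to another selected bond or to the exterior of $\Lambda$. Condition on all values in $\Lambda$ except their ends. Conditioning does not increase the mean divergence.

Under $\mu$ the selected pairs are now independent of one another. Under the optimal $Q$, the conditional law of the later end of a pair, given the past, does not involve its earlier end. By the chain rule, each pair $\{u,u'\}$ contributes at least $I(u;u'\mid\text{all other points})\ge c$. ∎

### 3.2 THE HILBERT CURVE AND THE STRIP SCAN

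**Theorem 2.** *Assume (M), and let $r\ge1$. For the Hilbert scan, with $n$ a power of two,*

$$cN/\sqrt r-Cn\le\mathcal L_r\le CN/\sqrt r+Cn. \tag{2}$$

*A scan by vertical strips has $\mathcal L_r\le CN/r+Cn$.*

*Proof.* The Hilbert curve traverses each dyadic square without interruption. If $4^j\le r<4^{j+1}$, only the $O(N2^{-j})$ bonds between squares of side $2^j$ can be lost.

Conversely, take the least $j$ with $4^j\ge r$. In each dyadic square of side $2^{j+1}$, the first and last quarters share a side. The $2^j$ axis bonds across it have stretch greater than $2\cdot4^j$ and are lost. Lemma 2 gives (2). If no such square fits in $\Lambda$, the lower bound is trivial.

Now read vertical strips of width $w$ one after another, row by row. Alternate rows may be reversed to make the curve continuous within each strip. Bonds inside a strip have stretch at most $Cw$. With $w$ a small multiple of $r$, only $O(N/r)$ bonds are lost. ∎

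A tolerance $\delta$ per point therefore requires an order proportional to $\delta^{-2}$ along the Hilbert curve, while an order proportional to $\delta^{-1}$ suffices along strips. The number of parameters is exponential in the order.

### 3.3 HIDDEN STATES AND DATA-DEPENDENT SCANS

A *one-pass machine* has $M\ge2$ states and a fixed initial state. At step $k$ its state names a point. The value at that point and the next state are drawn from a law depending on $k$ and the present state. Every possible run must name each point exactly once.

This includes hidden Markov models along any scan, and scans steered by the data. An $(r,b)$-chain is such a machine with $M=|\Omega|^{r+b}$.

**Theorem 3.** *Assume (M). The output law $Q$ of every one-pass machine satisfies*

$$\mathrm{KL}(\mu_\Lambda\Vert Q)\ge cN/\log M-Cn. \tag{3}$$

*For $n$ a power of two and every $M$, some machine following the Hilbert scan has divergence at most $CN/\log M+Cn$.*

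*Proof.* Write $\mathcal A(\mu,Q)=\sum_x\sqrt{\mu_\Lambda(x)Q(x)}$. By Jensen's inequality, the divergence is at least $-2\log\mathcal A$.

First suppose that a law $Q'$ makes the parts of a partition independent, and that each part has at most $R$ points. We claim that

$$\mathcal A(\mu,Q')\le\exp(-cN/\sqrt R+Cn). \tag{4}$$

By the counting in Lemma 1, at least $2N/\sqrt R-Cn$ axis bonds join different parts. Color the parts red and blue so that at least half of these bonds join different colors. Select a fixed fraction of those bonds with disjoint neighborhoods inside $\Lambda$. Condition on the values $y$ at all points other than their ends.

Under $Q'$, the red ends are independent of the blue ends. Under $\mu$, the pairs $e$ are independent, with laws $\mu_e(\cdot,\cdot\mid y)$. Let $\theta_e(y)\le1$ be the operator norm of the matrix with entries $\sqrt{\mu_e}$. Operator norms multiply under tensor products, so the conditional affinity is at most $\prod_e\theta_e(y)$. By Cauchy–Schwarz,

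$$\mathcal A(\mu,Q')^2\le E_\mu\prod_e\theta_e^2 .$$

The matrix $\sqrt{\mu_e}$ has Frobenius norm one, so $\theta_e=1$ only when the pair is independent. By (M), some configuration on the neighbors of $e$ has $\theta_e<1$. That configuration has conditional probability at least $c$, whatever the other values are. Successive conditioning proves (4).

We now split a run at intermediate states, as in lower bounds for branching programs [4]. Two runs in the same state at the same step can exchange continuations, so they have named the same set of points.

Let $\zeta$ record the states at steps $R+1,2R+1,\dots$, up to $N$. It has at most $M^{N/R}$ values. Given $\zeta$, the sets named in the intervening segments are fixed and their contents are independent. Hence

$$\mathcal A(\mu,Q)\le\sum_\zeta\sqrt{Q(\zeta)}\ \mathcal A\big(\mu,Q(\cdot\mid\zeta)\big)\le M^{N/(2R)}\exp(-cN/\sqrt R+Cn).$$

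Taking $R$ to be a large multiple of $(\log M)^2$ gives (3).

For the upper bound, work within the current dyadic square of side $2^j$. Hold those of its scanned points that are bonded to its unscanned points. The scanned part is a union of at most three dyadic squares of each smaller size, so $O(2^j)$ points are held. Only $O(N2^{-j})$ bonds are lost. Apply Lemma 2 with $2^j$ a small multiple of $\log M$. For bounded $M$ the bound is trivial. ∎

Applied to the product of the marginals, (4) shows that Lemma 1, and hence Theorem 1, also hold under (M).

## Section IV

## THE OPTIMUM SCAN

### 4.1 STATEMENT OF THE RESULT

Define the nonincreasing function

$$\gamma(\ell)=\sup_S\Big[H\big(0\mid S\cap[-\ell,\ell]^2\big)-H(0\mid S)\Big],$$

where $S$ ranges over sets not containing $0$. If two conditioning sets agree within distance $\ell$ of $u$, the conditional entropies of $u$ differ by at most $\gamma(\ell)$. We add three assumptions to (M).

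**(S)** The law is invariant under $u\mapsto-u$.

**(D)** $\sum_\ell\gamma(\ell)<\infty$.

**(P)** The convex hull of $Z$ is a parallelogram, with vertices $\pm z_1,\pm z_2$.

Dobrushin's uniqueness condition implies (D), by the comparison theorem [9, Chapter 8]. Let $\Vert\cdot\Vert$ be the norm whose unit ball is the parallelogram. It is $|v_1|+|v_2|$ for four neighbors and $\max(|v_1|,|v_2|)$ for eight.

Let $v$ be a primitive integer vector and $v^\perp$ its quarter-turn. Let $P=\{y:v^\perp\cdot y\le0\}$. Let $E_k$ consist of the points outside $P$ that are bonded to $P$ and satisfy $0\le v\cdot y<k\,v\cdot v$. The information per period across the cut is

$$\tau(v)=\lim_{k\to\infty}\frac1k\,I(E_k;P).$$

We show below that the limit exists and extends to a seminorm on the plane. Put

$$\kappa=\min_{v\ne0}\ \tau(v)/\Vert v\Vert. \tag{1}$$

**Theorem 4.** *Assume (M), (S), (D) and (P). Then $\kappa>0$. For every fixed $b\ge0$,*

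$$\liminf_{r\to\infty}\ rD(r,b)\ge\kappa. \tag{2}$$

*For every $\delta>0$ there are a number $b$ and a direction such that $(r,b)$-chains along straight strips in that direction give*

$$\limsup_{r\to\infty}\ rD(r,b)\le\kappa+\delta. \tag{3}$$

Positivity of $\kappa$ follows from (3) and Theorem 3.

The lower bound has two parts. Submodularity of entropy shows that a ragged cut costs at least as much as a smoothed one. A count of crossing lines then shows that the smoothed cuts of any scan have total length at least about $N/r$.

### 4.2 THE INFORMATION ACROSS A CUT

Suppose $\Lambda$, or the plane, is divided into sets $A_j$ with integer *labels* $j$. A point of $A_j$ is a *border point* if it is bonded to a point outside $A_j$. For such a point $u$, let $S_u$ be the set of border points of $A_j$ that precede it lexicographically. Define

$$\iota(u)=H(u\mid S_u)-H(u\mid S_u\cup A_{<j})\ge0. \tag{4}$$

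Given its border, the rest of a finite $A_j$ is independent of the other parts. So a partition of $\Lambda$ has $J=\sum_u\iota(u)$. For the two half-planes $P$ and $P^c$, the chain rule and $\gamma\to0$ show that $\tau(v)$ exists and equals the sum of $\iota$ over one period.

We need a version of this cost with finite range. Let $U=[-L,L]^2\cap\mathbb Z^2$, and for $A\subset U$ put

$$f(A)=H(A\mid U^c)-\frac{|A|}{|U|}H(U\mid U^c).$$

This function is submodular and vanishes at $\emptyset$ and $U$. For a labeled square $y+U$, let

$$J_y=\sum_jf\big((A_j-y)\cap U\big)\ge0.$$

This is the quantity $J$ for the pieces of that square, conditional on everything outside it.

The Markov property and the chain rule express $J_y$ as a sum over the border points in the square. Its terms are those of (4), with the exterior of the square added to both conditioning sets. Hence

$$\Big|J_y-\sum_{u\in y+U}\iota(u)\Big|\le2\sum_{u\in y+U}\gamma(L-|u-y|), \tag{5}$$

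where both sums run over border points. Let

$$\bar\gamma=|U|^{-1}\sum_{z\in U}\gamma(L-|z|).$$

Then $\gamma(L)\le\bar\gamma$, and $\bar\gamma\to0$ as $L\to\infty$.

For $g:U\to\mathbb R$, define

$$F(g)=\int_{-\infty}^\infty f(\{g>t\})\,dt .$$

Lovász [13] proved that this extension of a submodular function is convex. It is positively homogeneous, Lipschitz, and unchanged by adding a constant, and $F(1_A)=f(A)$. Its use to pass from discrete cuts to perimeters follows [6].

Set $\sigma(p)=F(z\mapsto p\cdot z)/|U|$. By (S), $\sigma$ is even, and hence is a seminorm.

For the half-plane labeling, sum $J_y$ over $y$ modulo $\mathbb Zv$. The number $v^\perp\cdot y$ takes each integer value once, so the sum is

$$|U|\big[\sigma(v^\perp)+\sigma(-v^\perp)\big].$$

There are $O(|v|)$ border points per period. Thus (5) gives

$$|2\sigma(v^\perp)-\tau(v)|\le C\bar\gamma\,|v|. \tag{6}$$

Consequently the seminorms $2\sigma(v^\perp)$ converge as $L\to\infty$, uniformly on bounded sets. Their limit extends $\tau$, and (6) holds for all real $v$.

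### 4.3 THE LOSS OF STRAIGHT STRIPS

We prove (3). Fix a primitive $v$ for which $\tau(v)/\Vert v\Vert<\kappa+\delta/2$. In this subsection constants may depend on $v$. The strips are

$$A_j=\{y\in\Lambda:\ jw\le v^\perp\cdot y<(j+1)w\}.$$

Each contains $w$ points per period $v$.

Choose a linear function $\xi$ with $\xi(z_1),\xi(z_2)\in\{\pm1\}$ and $\xi(v)=\Vert v\Vert$. Then $|\xi|\le1$ on $Z$. Read the strips in order. Within each strip, read in increasing order of $\xi$, breaking ties by $v^\perp\cdot y$.

The values of $\xi$ on the lattice are the multiples of $1/k_0$, for some integer $k_0$. Each level line meets an infinite strip in $w/(k_0\Vert v\Vert)+O(1)$ points. A bond crosses at most $k_0$ levels and changes the position within a level by $O(1)$. Its stretch, if it lies inside a strip, is therefore at most $w/\Vert v\Vert+O(1)$. We can take

$$w=r\Vert v\Vert-O(1)$$

and lose no bond inside a strip.

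Along the edge facing the preceding strip, the sets in (4) agree with those for a half-plane out to distance $cw$. Along the other edge, $\iota\le\gamma(cw)$. The frame of $\Lambda$ has a negligible effect as $n\to\infty$. Hence

$$J=\frac Nw\big(\tau(v)+o(1)\big), \tag{7}$$

as first $n$ and then $w$ tends to infinity.

Keep each point bonded to another strip until $\xi$ has advanced by more than $\ell$, or until its strip ends. This needs $b=O(\ell)$ extra points.

When $u$ is read, let $O_u$ be the set of earlier border points of its strip that are no longer held. Any other dropped point of that strip is bonded only to earlier points of the strip. By the Markov property,

$$H\big(u\mid(W_u\cap A_j)\cup O_u\big)=H(u\mid\text{earlier points of }A_j).$$

Thus $\mathcal L$ exceeds $J$ by at most $\sum_u\gamma(\mathrm{dist}(u,O_u)-1)$. The points of $O_u$ bonded to the exterior of $\Lambda$ contribute $O(n)$ to this bound, by (D).

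If $u$ is at distance $d$ from the nearest other strip, the remaining points of $O_u$ are at distance at least $c\max(\ell,d)-C$. Only $O(1)$ points per period have a given $d$. The excess per period is therefore at most

$$C\sum_{d\ge0}\gamma\big(c\max(\ell,d)-C\big),$$

where $\gamma$ is taken to be $\log|\Omega|$ at negative arguments. By (D), this tends to zero as $\ell\to\infty$. Together with (7), this proves (3).

### 4.4 REDUCTION OF AN ARBITRARY SCAN TO A SMOOTHED BOUNDARY

We turn to (2). Fix $b$, a number $\epsilon\in(0,1)$, a large $L$, and an integer $q\ge1$. The notation $o(\cdot)$ refers to $n\to\infty$ followed by $r\to\infty$, with these parameters fixed.

Take an optimal scan and $(r,b)$-chain. By Theorem 2, $\mathcal L=O(N/r)$.

Put $r'=\lceil(1+\epsilon)r\rceil$. Let $B$ be the set of *long* bonds, those of stretch greater than $r'$. If a long bond is not lost, its earlier end occupies an extra place for at least $\epsilon r$ steps. At most $bN/(\epsilon r)$ points can do so. By Lemma 2,

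$$|B|\le C_1N/r, \tag{8}$$

where $C_1$ depends on $b$ and $\epsilon$, but not on $L$ or $q$.

Let $R=\lceil r^{3/2}\rceil$. Give $u$ the label $\lfloor(T(u)+s)/R\rfloor$, with an offset $s$ to be chosen. The sets $A_j$ are now segments of the scan, which we call *blocks*.

Let $Y$ be the union, over all blocks, of the memory $Y_j$ and the last $r'$ points preceding $A_j$. A bond joining different labels is either long or has an end in $Y$.

Let $G_t$ be the set of points farther than $t$ from both $Y$ and the exterior of $\Lambda$. Put $\rho=3L+q$ and $G=G_\rho$. Every border point in $G_L$ is an end of a long bond, so there are at most $2|B|$ of them.

Call a point of $\Lambda\setminus G$ *spoiled* if it is within $2\rho$ of an end of a long bond or of the exterior. A given point is among the last $r'$ before a block for at most a fraction $r'/R$ of the offsets. The extra places contribute at most $b(N/R+1)$ further points to $Y$. The mean number of spoiled points is therefore

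$$O\big(|B|r'/R+N/R+n\big)=o(N/r). \tag{9}$$

Fix an offset for which this bound holds.

In Equation (3) of Section I, restrict each $A_j$ to its border and apply the chain rule. The term for $u$ is

$$H(u\mid S_u\cup Y_j)-H(u\mid S_u\cup A_{<j}).$$

It is nonnegative, and it is at least $\iota(u)-\gamma(L)$ when $u\in G_L$. Summing (5) over $y\in G_{2L}$ now gives

$$\frac1{|U|}\sum_{y\in G_{2L}}J_y\le\mathcal L+C\bar\gamma|B|. \tag{12}$$

Let $g_j(y)$ be the fraction of the square $y+[-q,q]^2$ that has label $j$. By convexity of $F$, and because $J_y\ge0$,

$$\sum_{y\in G}\sum_jF\big(g_j(y+\cdot)\big)\le\sum_{y\in G_{2L}}J_y. \tag{13}$$

Write $\nabla$ for forward differences. In $G_L$, labels change only across long bonds. The averaging kernel has total mass one, and its first differences have total absolute value $O(1/q)$. Therefore, summing over all $j$ and all $y$ within $L+1$ of $G$,

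$$\sum|\nabla g_j(y)|\le C|B|,\qquad\sum|\nabla^2g_j(y)|\le C|B|/q. \tag{14}$$

Replace $g_j$ on $y+U$ by its linear approximation at $y$. Since $F$ is Lipschitz, (14) bounds the total error in (13) by $C_L|B|/q$, where $C_L$ may depend on $L$. Thus

$$\sum_{y\in G}\sum_j\sigma\big(\nabla g_j(y)\big)\le\mathcal L+(C\bar\gamma+C_L/q)|B|. \tag{15}$$

Let $m=|\det(z_1,z_2)|$. Writing $p^\perp$ in the basis $z_1,z_2$ shows that

$$m\Vert p^\perp\Vert=|z_1\cdot p|+|z_2\cdot p|.$$

By (1) and (6),

$$\sigma(p)\ge\frac{\kappa}{2m}\big(|z_1\cdot p|+|z_2\cdot p|\big)-C\bar\gamma|p|.$$

Insert this in (15). Use (14) again to replace $z_i\cdot\nabla g_j(y)$ by $g_j(y+z_i)-g_j(y)$. We obtain

$$\mathcal L\ge\frac\kappa mV-(C\bar\gamma+C_L/q)|B|, \tag{16}$$

where

$$V=\frac12\sum_{i=1}^2\ \sum_{y\in G}\ \sum_j|g_j(y+z_i)-g_j(y)| .$$

### 4.5 COUNTING THREADS

It remains to bound $V$ from below. Call a point *clean* if it is farther than $\rho$ from all ends of long bonds and from the exterior. By (8), all but $o(N)$ points are clean.

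On each progression $y+\mathbb Zz_i$, the clean points form maximal runs, which we call *pieces*. There are $O(N/r)$ pieces. Link two consecutive pieces on a progression if the two points facing each other across the gap have the same label. A maximal linked sequence of pieces is a *thread of kind $i$*.

**The number of threads is at most $V+o(N/r)$.** Consider an unlinked gap, together with the two clean points $y,y'$ at its ends. If one of these points is outside $G$, it is spoiled. By (9), there are $o(N/r)$ such gaps.

Otherwise the whole gap lies in $G$. There is no border point within $q$ of $y$ or of $y'$. The vectors $(g_j(y))_j$ and $(g_j(y'))_j$ are then distinct unit vectors, so the gap contributes at least one to $V$. Only $O(n)$ progressions meet $\Lambda$, and the assertion follows.

**Few threads meet a typical block.** A step within a piece changes $T$ by at most $r'\le R$, and a link preserves the label. So the labels on a thread form an interval of integers.

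Call a thread *exceptional for $j$* if $j$ is its least or greatest label, or if one of its pieces has an end in $A_j$. Call $A_j$ *crowded* if more than $\epsilon r$ threads are exceptional for $j$. There are $O(N/r^2)$ crowded blocks. Together they contain $O(NR/r^2)=o(N)$ points.

Fix a coset of $\mathbb Zz_1+\mathbb Zz_2$; there are $m$ of them. A thread that meets $A_j$ and is not exceptional for $j$ must cross the whole block by steps of at most $r'$. It therefore has at least $R/r'-1$ points there.

On the other hand, the coset has at most $(R+Cr)/m$ clean points in $A_j$. To see this, attach to each such point a translate of one fixed set of $m$ coset representatives. These translates are disjoint. Each of their points is joined to the clean point by a bounded number of axis bonds that are not long. All are therefore read within $O(r)$ steps of the block.

Thus the number of threads of one kind, in one coset, that meet an uncrowded block is at most

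$$\Delta=\frac{(R+Cr)/m}{R/r'-1}+\epsilon r=\frac rm\big(1+\epsilon+m\epsilon+o(1)\big). \tag{17}$$

**Each thread accounts for at most $\Delta$ points.** Call the least uncrowded label met by a thread its *debut*. A clean point in an uncrowded block lies on one thread of each kind. Charge it to the thread with the later debut, breaking ties arbitrarily.

Let that debut be $j$. The other thread has a label at most $j$, and the common point has a label at least $j$. Hence the other thread meets $A_j$. Two threads of different kinds share at most one point. By (17), no thread is charged more than $\Delta$ times.

Combining the three assertions gives

$$N-o(N)\le\Delta\big(V+o(N/r)\big).$$

With (8), (16) and (17), this yields

$$\liminf_{r\to\infty}rD(r,b)\ge\frac{\kappa}{1+\epsilon+m\epsilon}-C_1(C\bar\gamma+C_L/q).$$

Let $q\to\infty$, then $L\to\infty$, and then $\epsilon\to0$. This proves (2) and completes Theorem 4. ∎

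## Section V

## TWO FAMILIES OF PATTERNS

### 5.1 THE ISING MODEL

Let $\mu$ be the plus state of the nearest-neighbor Ising model, with zero field and coupling $\beta>0$ different from the critical value. Conditions (M), (S) and (P) hold.

To check (D), let $\mu_\ell$ be the Gibbs law on $[-\ell,\ell]^2$ with plus boundary values. It is known [3, 5, 7] that

$$\delta_\ell=\mu_\ell(x_0=1)-\mu(x_0=1)$$

decays exponentially at every noncritical coupling.

For $S$ inside the square, let $p=\mu_\ell(x_0=1\mid x_S)$. Let $p'$ be the probability under $\mu$ that $x_0=1$, given $x_S$ and all values outside the square. Monotonicity gives three facts: $p'\le p$; $p$ increases with $x_S$; and $\mu_\ell$ dominates $\mu$. Hence $E_\mu(p-p')\le\delta_\ell$.

Both probabilities are bounded away from zero and one. The information between $x_0$ and the exterior, given $x_S$, is at most the mean binary divergence of $p'$ from $p$. This is $O(\delta_\ell)$, so (D) holds.

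The seminorm $\tau$ has the symmetries of the square. By convexity, its minimum on $|v_1|+|v_2|=1$ is attained at $(1/2,1/2)$. Therefore

$$\kappa=\tfrac12\tau(1,1). \tag{1}$$

Diagonal strips, each $2r-O(1)$ diagonals wide and read along antidiagonals, are asymptotically optimal in the sense of Theorem 4.

At weak coupling the extra points hardly matter. Use these strips with $b=0$. No point of $O_u$ is bonded to $u$. By Dobrushin's comparison theorem, values at graph distance at least $d$ change the conditional probability at $u$ by $O((4\beta)^d)$. They therefore carry conditional information $O((4\beta)^{2d})$.

Summing as in Section 4.3 gives an excess of $O(\beta^4)$ per period. The proof of Lemma 2, applied to the schedule that holds the whole current strip, gives $\kappa\ge c\beta^2$ with an absolute constant. Hence, as $\beta\to0$,

$$\kappa\le\liminf_{r\to\infty} rD(r,0)\le\limsup_{r\to\infty} rD(r,0)\le\kappa\big(1+O(\beta^2)\big). \tag{2}$$

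### 5.2 PICKARD FIELDS

Consider an eight-neighbor field that satisfies (M) and (D) and is invariant under reflection in each axis. Suppose that the rows of every vertical strip form a Markov chain, and that the columns of every horizontal strip do too. Stationary Markov meshes with this property were studied by Pickard [17].

Let $h$ be the entropy per point, and put

$$h_1=H\big((1,0)\mid(0,0)\big),\qquad h_2=H\big((0,1)\mid(0,0)\big).$$

The entropy of a rectangle is affine in its width. A vertical strip of width $w$ therefore has entropy $h_2+(w-1)h$ per row. Equation (7) of Section IV gives $\tau(0,1)=h_2-h$, and similarly $\tau(1,0)=h_1-h$.

Reflection symmetry and convexity give

$$\tau(v)\ge\max\big(|v_1|\tau(1,0),\ |v_2|\tau(0,1)\big).$$

Thus $\kappa=\min(h_1,h_2)-h$. Exchanging the axes if necessary, assume $h_2\le h_1$.

Read vertical strips of width $r-1$ row by row, from left to right. By the Markov property of the rows, the conditional law of a point given the past of its strip depends only on the present and preceding rows. By that of the columns, the part of the preceding row beyond its upper-left neighbor can also be dropped. What remains lies among the last $r$ points.

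So there is no loss within a strip, and $D(r,0)\le\kappa/(r-1)$. With Theorem 4, this solves the problem for the unmodified chain:

$$\lim_{r\to\infty}rD(r,0)=\min(h_1,h_2)-h. \tag{3}$$

*Example:* Give a configuration of signs on each rectangle a probability proportional to

$$\prod(1+a\,x_{ij}x_{i+1,j}x_{i,j+1}x_{i+1,j+1}),$$

where the product is over its unit cells. The cell products are independent of each other and of one row and one column, so these laws are consistent and have the stated Markov properties. For small $a>0$, Dobrushin's condition holds. The limit in (3) is then

$$\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a).$$

## Section VI

## CONCLUSIONS

The results may be summarized as follows.

- For fields with a trivial tail that are not stacks of independent lines, a memory of $r$ points forces a loss of at least order $1/r$ (Section II).
- Under (M), strips attain this order. A chain along the Hilbert curve needs the square of the order for the same accuracy, up to constants (Section 3.2).
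- Under (M), the Hilbert curve is optimal up to constants in two other senses: its exponent cannot be improved by a scan fixed before $r$ is known, and it is order-optimal for machines that choose what to remember (Sections 2.2 and 3.3).
- Under (M), (S), (D) and (P), no scan improves on $\kappa/r$ to first order. Straight strips approach this value with a bounded number of extra points (Section IV).

The following problems remain open.

- Find the constant for $b=0$ outside the Pickard class, in particular for the Ising model at a fixed temperature.
- Remove (P) and (S), and treat the critical Ising model.
- Find the constant in Theorem 3, and the optimum scan in three dimensions.
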